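\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{On Asymmetric LSHs for Inner Product Search:\\ A Short Impossibility Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of when inner product similarity admits a locality sensitive hash (LSH). \citet{ns15} proved that over all of $\RR^d$ it admits none, even if queries and database points are hashed differently. Their proof rests on a lower bound for the margin complexity of triangular matrices. We prove the theorem from scratch in three short paragraphs, by running a binary search for a random target and computing one second moment. The proof covers every dimension, threshold, approximation ratio and alphabet.
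\end{abstract}

\section{Introduction}

In Maximum Inner Product Search (MIPS), a query $y\in\RR^d$ asks for the database vector $x$ with the largest value of $x^\top y$. To answer such queries by Locality Sensitive Hashing \citep{im98}, one needs a random hash under which pairs with a large inner product collide more often than pairs with a small one.

\citet{sl14} noticed that a single hash function cannot do this over $\RR^d$, since every point collides with itself. They therefore hashed queries and database vectors with different functions. \citet{ns15} then determined when this asymmetry helps. The one part of their characterization that depends on a substantial outside result is their Theorem 3.1: over $\RR^d$, asymmetric hashes fail too. That theorem is our subject.

The original proof finds a triangular sign pattern among inner products, bounds the max-norm of any matrix of collision probabilities, and invokes the margin complexity bound of \citet{forster03}. \citet{aprs16} gave a combinatorial proof, which also handles $d=1$ and bounded database vectors. It cuts the triangle into squares of geometrically growing size and accounts separately for several kinds of collisions in each square.

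Other known results can replace the bound of \citeauthor{forster03}. One can use the discrepancy of the greater-than matrix, bounded by induction by \citet{bw16} and through Hilbert's inequality by \citet{sy23}. One can use the perceptron mistake bound, which controls the Littlestone dimension by the max-norm \citep[see][]{gh25}. One can also use weak compactness to exchange iterated limits of inner products, as in the stability theory of \citet{km81}. Each of these routes has two stages: translate the hash into a matrix norm or a Hilbert space embedding, and then prove a theorem about that object.

In Section~\ref{sec:rd} we argue directly about the buckets of the hash. The $k$ answers in a binary search for a random target are fair signs, and we drop each one into the bucket of its query. Locality sensitivity makes the expected total in the target's bucket linear in $k$. But the squares of all the bucket totals add up to only $k$ on average. This argument needs no auxiliary lemma, embedding, decomposition or compactness.

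Its ingredients have clear precedents. The geometric progressions we use as points are those of \citet{aprs16}. Binary search is the standard mistake tree for thresholds \citep{littlestone88}. Following a random path down such a tree and correlating with its signs is a technique from online learning \citep{bps09,rst15}. In the language of \citet{rst15}, our second moment bounds a sequential Rademacher complexity, and it can be seen as an averaged form of the perceptron argument. Our contribution is to apply it to one fixed pair of hash functions, where it reduces to expanding a square.

To make the whole characterization available in one place, Sections~\ref{sec:mips} and~\ref{sec:ball} verify the two bounded settings, using the hashes of \citet{ns15}.

\section{Locality Sensitive Hashing}

An \emph{asymmetric hash} over $\XX,\YY\subseteq\RR^d$ is a random pair of functions $f:\XX\to\Gamma$ and $g:\YY\to\Gamma$, with any joint distribution. The alphabet $\Gamma$ is arbitrary, and we call its elements \emph{buckets}. The hash is \emph{symmetric} if $f$ and $g$ are restrictions of a single random function.

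\begin{definition}
Let $S>0$ and $0<c<1$. An asymmetric hash is an \textbf{$(S,cS,p_1,p_2)$-ALSH} over $\XX,\YY$ if all $x\in\XX$ and $y\in\YY$ satisfy
\begin{align*}
x^\top y\ge S&\ \Longrightarrow\ \PP[f(x)=g(y)]\ge p_1,\\
x^\top y\le cS&\ \Longrightarrow\ \PP[f(x)=g(y)]\le p_2.
\end{align*}
It is an \textbf{$(S,cS)$-ALSH} if this holds for some $p_1>p_2$. For a symmetric hash we write LSH in place of ALSH.
\end{definition}

We denote the closed unit ball by $\XX_\bullet$ and the unit sphere by $\YY_\circ$. A hash on these spaces is \emph{universal} if it is an $(S,cS)$-ALSH for all $0<S,c<1$.

\section{No ALSH over $\RR^d$}\label{sec:rd}

\begin{theorem}[\citealp{ns15,aprs16}]\label{thm:main}
Let $d\ge1$, $S>0$ and $0<c<1$. Inner product similarity has no $(S,cS)$-ALSH over $\RR^d,\RR^d$, nor even over $\XX_\bullet,\RR^d$.
\end{theorem}

\begin{proof}
Let $(f,g)$ be an $(S,cS,p_1,p_2)$-ALSH. Restricting to a coordinate axis, we may take $d=1$. Fix $k\ge1$, draw $z$ uniformly from $\{1,\dots,2^k\}$ independently of the hash, and locate $z$ by binary search. Round $t=1,\dots,k$ halves the remaining candidates by asking whether $z\le m_t$, for an integer $m_t$. Record the answer as $s_t=+1$ for yes and $s_t=-1$ for no. Given $s_1,\dots,s_{t-1}$, the numbers $m_1,\dots,m_t$ are determined and $s_t$ is a fair sign.

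Put $x=c^z$ and $y_t=Sc^{-m_t}$. The product $xy_t=Sc^{z-m_t}$ is at least $S$ when $s_t=+1$, and at most $cS$ when $s_t=-1$. Each case has probability $1/2$, so
\begin{equation}\label{eq:lower}
W=\sum_{t=1}^k s_t\,\one[f(x)=g(y_t)]
\qquad\text{satisfies}\qquad
\EE_z\EE_{(f,g)}W\ge \frac{k(p_1-p_2)}{2}.
\end{equation}

Now fix $(f,g)$. Drop each sign $s_t$ into the bucket $g(y_t)$, and let $B_\gamma$ be the total in bucket $\gamma$. Then $W=B_{f(x)}$, so
\begin{equation}\label{eq:upper}
(\EE_z W)^2\le\EE_z W^2\le\EE_z\sum_\gamma B_\gamma^2
=\sum_{r,t=1}^k\EE_z\Big[s_rs_t\,\one[g(y_r)=g(y_t)]\Big]=k.
\end{equation}
Indeed, the $k$ terms with $r=t$ equal $1$. The others vanish, because for $r<t$ the answers before round $t$ determine every factor except the fair sign $s_t$. Thus $\EE_zW\le\sqrt k$ for every $(f,g)$. Averaging over $(f,g)$ and comparing with \eqref{eq:lower} gives $p_1-p_2\le2/\sqrt k$. Since $k$ was arbitrary, $p_1\le p_2$.
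\end{proof}

The proof places no regularity condition on the hash. At most $k$ buckets are occupied, $\EE_z$ is a finite average, and the only events concerning the hash whose probabilities we take are the collisions in the definition.

With $N=2^k$ database points, the argument bounds the gap $p_1-p_2$ by $2/\sqrt{\log_2N}$, whereas the proofs of \citet{ns15} and \citet{aprs16} pass through the sharper estimate $O(1/\log N)$. The theorem involves no rate, so any bound tending to zero proves it in full. For readers who want the sharper estimate, Appendix~\ref{app:rate} derives it by a separate, classical computation.

\section{Maximum Inner Product Search}\label{sec:mips}

The queries $y_t$ above can be arbitrarily long. In MIPS, rescaling puts the queries on $\YY_\circ$ and the database in $\XX_\bullet$. There \citet{ns15} use the hash \textsc{simple-lsh}, whose transformation $P$ also appears in \citet{bachrach14}:
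\[
h(x)=\sign\big(a^\top P(x)\big),\qquad
P(x)=\big[x;\sqrt{1-\norm{x}^2}\big],\qquad a\sim\mathcal N(0,I).
\]
Write $\phi(t)=1-\cos^{-1}(t)/\pi$, a strictly increasing function on $[-1,1]$.

\begin{theorem}[{\citealp[Theorem 4.2]{ns15}}]\label{thm:simple}
For all $0<S,c<1$, \textsc{simple-lsh} is an $(S,cS,\phi(S),\phi(cS))$-LSH over $\XX_\bullet,\YY_\circ$. It is therefore universal, with hashing quality $\rho=\log p_1/\log p_2=\log\phi(S)/\log\phi(cS)$.
\end{theorem}

\begin{proof}
We recall the computation of \citet{gw95}. Let $u,v$ be unit vectors at angle $\alpha$. The projection of $a$ onto a plane containing them has a uniformly random direction, and it gives $u$ and $v$ opposite signs on two arcs of length $\alpha$ each. Hence
\begin{equation}\label{eq:gw}
\PP[\sign(a^\top u)=\sign(a^\top v)]=1-\alpha/\pi=\phi(u^\top v).
\end{equation}
For $x\in\XX_\bullet$ and $y\in\YY_\circ$, the vectors $P(x)$ and $P(y)=[y;0]$ have unit length and inner product $x^\top y$. So $x$ and $y$ collide with probability $\phi(x^\top y)$, and the claim follows because $\phi$ is strictly increasing.
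\end{proof}

\section{Unnormalized Queries}\label{sec:ball}

When both sides range over the ball, asymmetry is both necessary and sufficient.

\begin{theorem}[{\citealp[Theorems 5.1 and 5.3]{ns15}}]
Over $\XX_\bullet,\XX_\bullet$, no symmetric $(S,cS)$-LSH exists for any $0<S\le1$ and $0<c<1$, but a universal ALSH does.
\end{theorem}

\begin{proof}
The first claim uses the self-collision observation of \citet{sl14}. For a symmetric hash, the pair $x=y=0$ forces $p_2\ge1$, while a unit vector paired with itself forces $p_1\le1$.

For the second claim, take \textsc{simple-alsh}, which applies $u\mapsto\sign(a^\top u)$ to $[x;\sqrt{1-\norm{x}^2};0]$ on the database side and to $[y;0;\sqrt{1-\norm{y}^2}]$ on the query side. These are unit vectors with inner product $x^\top y$. By \eqref{eq:gw}, the collision probability is again $\phi(x^\top y)$.
\end{proof}

\section{Conclusion}

All three cases in the characterization of \citet{ns15} have short, self-contained proofs:
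\begin{itemize}
\item On the whole space, a random binary search rules out every hash, symmetric or not.
\item With bounded data and unit queries, one extra coordinate and a random hyperplane give a symmetric hash.
\item With bounded data and bounded queries, self-collision rules out symmetric hashes, and a second extra coordinate gives an asymmetric one.
\end{itemize}
In the first case, the max-norm and the margin complexity bound are both replaced by the single line \eqref{eq:upper}.

\appendix
\section{The logarithmic rate}\label{app:rate}

Nothing above depends on this appendix. We recover the $O(1/\log N)$ estimate, again by fixing the hash and summing over buckets. The weights are the Hilbert matrix weights of \citet{sy23}, which go back to \citet{kp70}. The integral is a variant of Toeplitz's proof of Hilbert's inequality.

\begin{lemma}
Let $N\ge2$. Suppose that points $x_1,\dots,x_N$ and $y_1,\dots,y_N$ satisfy $\PP[f(x_j)=g(y_l)]\ge p_1$ for $j\le l$ and $\PP[f(x_j)=g(y_l)]\le p_2$ for $j>l$. Then $p_1-p_2\le\pi/\ln N$.
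\end{lemma}

\begin{proof}
Assume $p_1>p_2$, since otherwise there is nothing to prove. Fix $(f,g)$ and define
\[
F_\gamma(\theta)=\sum_{j:f(x_j)=\gamma}e^{ij\theta},\qquad
G_\gamma(\theta)=\sum_{l:g(y_l)=\gamma}e^{il\theta}.
\]
For every integer $n$ we have $\int_0^{2\pi}\sin((n+\frac12)\theta)\,d\theta=2/(n+\frac12)$. Together with the orthogonality of the exponentials, this gives
\begin{align*}
\sum_{j,l}\frac{\one[f(x_j)=g(y_l)]}{l-j+\frac12}
&=\frac12\sum_\gamma\int_0^{2\pi}\operatorname{Im}\big(e^{i\theta/2}\,\overline{F_\gamma}\,G_\gamma\big)\,d\theta\\
&\le\frac14\sum_\gamma\int_0^{2\pi}\big(|F_\gamma|^2+|G_\gamma|^2\big)\,d\theta=\pi N.
\end{align*}
For $0\le n<N$, there are $N-n$ pairs with $l-j=n$ and $N-n-1$ pairs with $l-j=-n-1$. Averaging over the hash and using $p_2\ge0$, we get
\[
\pi N\ge\sum_{n=0}^{N-1}\frac{p_1(N-n)-p_2(N-n-1)}{n+\frac12}
\ge(p_1-p_2)\sum_{n=0}^{N-1}\frac{N-n}{n+\frac12}.
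\]
The last sum is at least $N\ln N$, because $n/(n+\frac12)\le1$ and
\[
\sum_{n=0}^{N-1}\frac1{n+\frac12}\ge2+\sum_{n=2}^N\frac1n\ge1+\ln N.\qedhere
\]
\end{proof}

\end{document}
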